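# Tuning-free signal detection with a single tracking variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A single variable with positive feedback can track the sign of a weak signal $h$, in noise of size $\sigma$, within a time of order $L(h)=(\sigma/h)^2$, provided its decay rate is tuned to $|h|$ (Johansson et al., 2012). We determine the cost of doing without this tuning. We study the continuous-time form of the model with a fixed error probability and a worst-case initial state, allowing general feedback and any rule for reading the choice from the variable. Measure $h$ in units of the strongest signal, and let $B\ge1$ be non-increasing. Then one fixed system can track all $0<|h|\le1$ in time $O(B(|h|)L(h))$ if and only if $\int_0^1 dh/(h\sqrt{B(h)})<\infty$. When the strength is known to within a factor $R$, the optimal slowdown has order $\log^2(eR)$. This upper bound also holds for the original difference equation, with a new increasing feedback function and choice rule, if the strongest signal is below a small multiple of $\sigma/(R\log^2(eR))$.

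## 1. Introduction

Ant colonies, neuronal assemblies and cells often store their evidence about a changing environment in a few quantities, such as a pheromone concentration or a firing rate. They seldom know in advance how strong that evidence will be. It is therefore natural to ask how wide a range of signal strengths one such quantity can serve, and how quickly.

Johansson et al. (2012) studied the tracking variable

$$y_{t+1}=(1-\lambda)y_t+\lambda\big(\phi(y_t)+x_t\big),\qquad x_t=h_t+\sigma\xi_t, \tag{1}$$

where $h_t$ is a hidden signal and the $\xi_t$ are independent standard Gaussians. Their main result, Lemma 1, takes $\phi=\tanh$ and $\lambda=c\sigma^{-2}h^{4/3}$ for a weak constant signal $h>0$. From any start in $[-1,1]$, the variable then has the correct sign with high probability after $L(h)/c^2$ steps, where $L(h)=(\sigma/h)^2$. This order is optimal, and they call it Fisher efficient. They observe that the tuning ties the system to one signal strength, and suggest coupling several variables to obtain a scale-free system.

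Related work likewise needs either tuning or more memory. The Bayesian observer of Veliz-Cuba et al. (2016) is a single nonlinear variable, but it knows the signal strength and switching rates. The adaptive window method of Mazzetto and Upfal (2023) needs no tuning and finds the sign of a weak signal after $O(L\log\log L)$ steps, but it compares averages over a growing number of windows. Recursive change detectors for an unknown mean keep several statistics, and are designed to raise an alarm rather than maintain a choice (Lorden and Pollak, 2008; Romano et al., 2023). For a single variable we know of no earlier result that determines the response time across signal strengths.

Here we show that one untuned variable can be Fisher efficient at all strengths below a given maximum, up to a polylogarithmic factor. For the continuous-time form of Eq. (1), we characterise the attainable monotone factors by an integral test. The construction changes both the feedback and the rule for reading off the choice. We also show that a large class of systems which keep the sign rule, including the tanh system, are exponentially worse as a function of the range.

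Several ingredients have precedents. Asymmetric barriers are the basis of Brownian ratchets (Reimann, 2002), and diffusion in sums of periodic potentials was studied by Owhadi (2003). Nearly absorbing states appear in the finite-memory tests of Hellman and Cover (1970). Giving priority to the finest decisive scale recalls the method of Lepski (1991). Our lower bound follows, across scales, the quantity that defines the $A_2$ weights of Muckenhoupt (1972).

## 2. Tracking a signal of unknown strength

Let $h_1$ be the strongest signal to be tracked. Put $\Delta=1/L(h_1)$, $z=\Delta y/(\lambda h_1)$ and $b(z)=(\phi(y)-y)/h_1$. Then Eq. (1) becomes

$$z_{t+1}=z_t+\Delta\big(b(z_t)+h_t/h_1\big)+\sqrt\Delta\,\xi_t. \tag{2}$$

Measuring signals in units of $h_1$ and time in units of $L(h_1)$, this is the Euler scheme with step $\Delta$ for

$$dY_t=\big(b(Y_t)+h\big)\,dt+dW_t, \tag{3}$$

and now $L(h)=h^{-2}$. As $h_1\to0$, the tuned tanh system gives $b(z)=-c^3z^3/3$, and its set of initial states expands to the whole line.

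A *tracker* consists of a locally Lipschitz drift $b$ and a measurable readout $g:\mathbb R\to\{-1,1\}$. We require that Eq. (3) does not explode when $h=0$; by Girsanov's theorem it then does not explode for any $h$. Fix $\epsilon\in(0,1/2)$. The tracker *tracks $h$ in time $T$* if

$$\Pr[g(Y_t)=\operatorname{sign}h\mid Y_0=y]\ge1-\epsilon\qquad\text{for all }y\in\mathbb R,\ t\ge T.$$

Since the initial state is arbitrary, this guarantee applies after every change in a piecewise constant signal, whatever came before.

An *overhead* is a non-increasing function $B:(0,1]\to[1,\infty]$. A tracker *has overhead $B$* if it tracks $h$ and $-h$ in time $B(h)L(h)$ whenever $B(h)<\infty$. Define

$$\mathcal J(B)=\int_0^1\frac{dh}{h\sqrt{B(h)}}.$$

Throughout, $C_\epsilon$ denotes a constant depending only on $\epsilon$.

We first describe the construction heuristically. Write $b=-V'/2$ and build the potential $V$ from *gates*. A positive gate is a trap of depth $\log N$ and width about $w$, followed on its right by a barrier of the same size. A negative gate is its mirror image. Gates of one size alternate in sign at distances of order $p$, and the readout reports the sign of the finest gate containing $Y$.

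A signal $h\approx1/w$ carries the variable to a positive gate in time about $pw$ and holds it there for about $N^2w^2$. We therefore need $p\lesssim N^2w$, and the overhead is about $N^2$. Under much weaker signals, these same gates capture a share $Nw/p\gtrsim1/N$ of the probability and cause errors. With one family of gates for each scale, we thus need $\sum_k1/N_k$ to be small.

**Theorem 1.** *For every overhead $B$ with $\mathcal J(B)\le1$, there is a tracker with smooth odd drift that has overhead $C_\epsilon B$.*

The bound $1$ is only a normalisation, since $\mathcal J(cB)=\mathcal J(B)/\sqrt c$. In the original units and the original recursion we obtain the following.

**Corollary 2.** *Let $R\ge1$ and $h_1/\sigma\le 1/(C_\epsilon R\log^2(eR))$. There are $\lambda\in(0,1)$, a smooth odd increasing $\phi$ and a readout $g$ such that Eq. (1), with $h_t=h$, satisfies*

$$\Pr[g(y_t)=\operatorname{sign}h]\ge1-\epsilon$$

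*for all $y_0\in\mathbb R$, all $h_1/R\le|h|\le h_1$ and all $t\ge C_\epsilon L(h)\log^2(eR)$.*

For bounded $R$ this is Fisher efficiency, as in Lemma 1 of Johansson et al. The same system now serves a whole range of strengths, and this range may grow without bound as the signals become weaker.

The restriction on $h_1/\sigma$ disappears if the update may use internal randomness and need not have the additive form (1). Take $h_1=\sigma$, interpolate each observation by an independent Brownian bridge, and run Eq. (3) for one unit of time per observation. This one-variable recursion has exactly the law of Eq. (3) at integer times, so Theorem 1 applies to it. All proofs are given in the Appendix.

## 3. Range vs speed

Gates are only one way to use a single variable. The next result shows that no other drift or readout improves on them by more than a constant factor.

**Theorem 3.** *If a tracker has overhead $B$, then $\mathcal J(B)\le C_\epsilon$.*

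Combining Theorems 1 and 3 and evaluating $\mathcal J$ gives the optimal trade-off.

**Corollary 4.** *Fix $\epsilon\in(0,1/2)$ and consider trackers of the form (3).*

*(i) The optimal constant overhead on $1/R\le h\le1$ is $\Theta(\log^2(eR))$.*

*(ii) Some constant multiple of an overhead $B$ is attainable if and only if $\mathcal J(B)<\infty$. In particular, one tracker can follow every $0<|h|\le1$ in time*

$$O\Big(L(h)\,\log^2(e/|h|)\,\big[\log\log(e^e/|h|)\big]^\theta\Big)$$

*if and only if $\theta>2$.*

Our readout changes sign many times. With the usual choice $g=\operatorname{sign}$, sensitivity to weak signals makes the response to strong ones much slower.

**Proposition 5.** *Let $R\ge C_\epsilon$. Suppose that under the signals $\pm1/R$, Eq. (3) has stationary distributions $\pi_\pm$, each giving $Y$ the correct sign with probability at least $1-\epsilon$. Then for one of the two signs, if $Y_0\sim\pi_\pm$ and the signal switches to $\mp1$, the mean time until $Y$ first has the correct sign is at least $R/C_\epsilon$.*

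The continuous-time tanh system has stationary distributions for every decay rate and every steepness of the sigmoid. If it is accurate at strength $1/R$, its mean delay at strength $1$ is therefore at least of order $R$. Theorem 1 reduces this to order $\log^2R$.

## 4. Discussion

Scale-free tracking does not require several coupled variables. One variable can hold coarse evidence in its large-scale position and fine evidence in its position among nearby gates. What it cannot avoid is interference between scales. A gate that responds with overhead $B$ takes a share of about $B^{-1/2}$ from all weaker signals, and the integral test says that these shares must be summable. This separates one-dimensional systems of the form (3) from adaptive window methods, whose larger memory permits a doubly logarithmic overhead.

Our results have limits. They concern the choice made, and not the distance to a fixed point that Lemma 1 of Johansson et al. also controls. The constant in Theorem 1 is polynomial in $1/\epsilon$ and is not optimised. Theorem 3 concerns Eq. (3) with a worst-case initial state, and says nothing about arbitrary discrete maps, which can store many numbers in the digits of one. We have not removed the weak-signal condition for the exact recursion (1), nor treated the case where only the chosen option is observed.

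## Appendix

Write $b=-V'/2$, $s=e^V$, $m=e^{-V}$ and $m_h(y)=m(y)e^{2hy}$. On a bounded interval $I=(\alpha,\beta)$ put

$$G_h^-(y)=m(y)\int_\alpha^y s(z)e^{2h(y-z)}dz,\qquad G_h^+(y)=m(y)\int_y^\beta s(z)e^{2h(y-z)}dz,$$

and $G_h=\min(G_h^-,G_h^+)$. We use two standard facts (Karatzas and Shreve, 1991, Section 5.5).

- By the Green function formula, the expected occupation density before exit from $I$ is at most $2G_h$ from any start. It equals $G_h$ from the point that bisects $\int_I1/m_h$.
- By Feller's test, for $h=0$ explosion to $+\infty$ is possible if and only if $\iint_{x<y<z}m(y)s(z)\,dy\,dz<\infty$, where $x$ is any fixed point.

### Proof of Theorem 1

In this proof $C$ denotes absolute constants. Let $\rho\ge9$ be a power of $3$, to be chosen at the end. There is one *level* for each $k\ge0$ with $B(\rho^{-k})<\infty$. Let $N_k$ be the least power of $3$ that is at least $2\rho^4B(\rho^{-k})^{1/2}$, and set

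$$w_k=3\rho^k,\qquad p_k=N_k^2w_k/\rho^2,\qquad r_k=w_k(1+\log N_k).$$

Then $N_k$ is non-decreasing, $3p_k$ divides $p_{k+1}$, and $r_k\le p_k/4$. Monotonicity of $B$ gives $\sum_kB(\rho^{-k})^{-1/2}\le1+\mathcal J(B)/\log\rho\le2$. Hence

$$\sum_k N_kw_k/p_k\le\rho^{-2}. \tag{4}$$

The positive *centres* of level $k$ are the points of $p_k(3\mathbb Z+1)$, and the negative centres are those of $p_k(3\mathbb Z-1)$. The *gate* at a centre $c$ is $[c-r_k,c+r_k]$, and its *wall* is $[c-1,c+1]$. Gates of level $k$ lie at distance at least $3p_k/4$ from $3p_k\mathbb Z$. This lattice contains $0$ and all centres of higher levels.

Let $v_k$ be the convolution of $r\mapsto\min\{\log N_k,(\log N_k-(r-2)/w_k)_+\}$ with a fixed smooth probability density on $[-1,1]$. It equals $\log N_k$ on $[0,1]$, and

$$-1/w_k\le v_k'\le0,\qquad |v_k''|\le C/w_k,\qquad 0\le v_k(r)\le(r_k-r)_+/w_k.$$

Fix a smooth odd non-decreasing function $\chi$ equal to $1$ on $[1,\infty)$. Define

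$$V_k(y)=\sum_c\pm\,\chi(y-c)\,v_k(|y-c|),\qquad V=\sum_kV_k,$$

where $c$ runs over the centres of level $k$ and $\pm$ is the sign of the centre. The sum is locally finite, and $V$ is smooth and even. Off the walls of level $k$ we have $|V_k'|\le1/w_k$. On its positive walls $V_k$ is non-decreasing, and on its negative walls it is non-increasing.

Let $g(y)$ be the sign of the lowest-level gate containing $y$, and let $g(y)=1$ if there is none.

To control the lower levels, let $u_k(y)=1+eN_ke^{-|y-c|/w_k}$ on the level $k$ gate at $c$, and let $u_k=1$ off these gates. Then $e^{|V_k|}\le u_k$, and $u_k\ge2$ on the gates. Put

$$U_k=\prod_{j<k}u_j,\qquad D_k=(u_k-1)U_k=U_{k+1}-U_k.$$

**Lemma 6.** *For $c\in p_k\mathbb Z$ and non-increasing $\psi\ge0$,*

$$\int(U_k(y)-1)\,\psi(|y-c|)\,dy\le C\rho^{-2}\int\psi(|y|)\,dy.$$

*Proof.* The function $U_k$ is even and $p_k$-periodic. Let $A_k=\sup_{x>0}x^{-1}\int_0^xU_k$, so that $A_0=1$. Writing $\psi$ as a mixture of indicators of intervals gives

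$$\int U_k(y)\psi(|y-c|)\,dy\le A_k\int\psi(|y|)\,dy.$$

Each gate of level $k$ therefore contributes at most $2eA_kN_kw_k$ to $\int D_k$. At most $4x/(3p_k)$ such gates meet $[0,x]$. Thus $A_{k+1}\le A_k(1+8N_kw_k/p_k)$, and Eq. (4) gives $A_k\le1+C\rho^{-2}$. ∎

In particular $\int_0^xm\le Cx$, so $\int_0^xs\ge x/C$ by Cauchy–Schwarz. By Feller's test and symmetry there is no explosion.

Now fix $h>0$ with $B(h)<\infty$, and let $k$ satisfy $\rho^{-k-1}<h\le\rho^{-k}$. Write $N,w,p$ for $N_k,w_k,p_k$. Then

$$3/\rho<hw\le3,\qquad \sum_{j>k}1/w_j\le h/2. \tag{5}$$

A *foot* is a point $c-1$, where $c$ is a positive centre of level at least $k$.

**Lemma 7.** *From any start, the mean time to reach a foot is at most $CN^2w^2/\rho$.*

*Proof.* Suppose the start lies in $(c_--1,c_+-1)$, between consecutive feet. This interval has length at most $3p$, and the mean exit time is at most $2\int G_h$.

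On the wall at $c_-$ we have $V'\ge-1$. Hence $G_h^-\le C$ there, and this wall contributes at most $C$.

The remaining part is $I=[c_-+1,c_+-1]$, on which we use $G_h^+$. Let $y<z$ lie in $I$. No positive wall of level at least $k$ lies between them, so the levels above $k$ contribute at most $h(z-y)/2$ to $V(z)-V(y)$. Also, $V_k$ can pass from negative to positive values only across a positive centre. Thus $e^{V_k(z)-V_k(y)}\le u_k(y)+u_k(z)-1$, and

$$m(y)s(z)e^{2h(y-z)}\le\big(u_k(y)+u_k(z)-1\big)U_k(y)U_k(z)e^{-h|z-y|}.$$

Write $\langle f_1,f_2\rangle=\iint_{I\times I}f_1(y)f_2(z)e^{-h|z-y|}\,dy\,dz$. Telescoping gives

$$\int_IG_h^+\le\langle U_k,U_k\rangle+2\langle D_k,U_k\rangle=\langle1,1\rangle+2\sum_{j\le k}\langle D_j,U_j\rangle+\sum_{j<k}\langle D_j,D_j\rangle.$$

The first term is at most $6p/h$. For $j\le k$, at most $Cp/p_j$ gates of level $j$ meet $I$. If $y$ lies in such a gate, with centre $c$, then Lemma 6 with $\psi(r)=e^{-h(r-|y-c|)_+}$ gives

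$$\int U_j(z)e^{-h|z-y|}dz\le C(|y-c|+1/h).$$

Integrate this against $D_j$ over the gate, using Lemma 6 again and $hw_j\le3$. We obtain

$$\langle D_j,U_j\rangle\le C(p/p_j)N_jw_j/h.$$

Each gate carries $D_j$-mass at most $CN_jw_j$, and their centres are at least $p_j$ apart. Since $N_jw_j\le p_j$, it follows that $\int D_j(z)e^{-h|z-y|}dz\le C(N_jw_j+1/h)$ for all $y$. Hence

$$\langle D_j,D_j\rangle\le C(p/p_j)\big(N_j^2w_j^2+N_jw_j/h\big).$$

By Eqs. (4) and (5), the total is at most

$$C\Big(p/h+p\rho^2\sum_{j<k}w_j\Big)\le Cp\rho w=CN^2w^2/\rho.\qquad∎$$

**Lemma 8.** *Let $T=N^2w^2/\sqrt\rho$ and $t\in[T/2,T]$. Starting from a foot, $Y_t$ lies in a gate and has $g(Y_t)=1$ with probability at least $1-C\rho^{-1/4}$.*

*Proof.* Let the centre belonging to the foot have level $j\ge k$. Translate this centre to $0$, which leaves $U_k$ unchanged. Put

$$K=(-p/2,w),\qquad J=[-w,-1],\qquad \mu(y)=m_h(y)/m_h(-1).$$

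No other wall of level at least $k$ meets $K$. No gate of a level $i$ with $k\le i<j$ meets $K$. The potentials of the levels below $k$ vanish at $-1$, while $V_j(-1)=-\log N_j$. With $\theta=e^{-V_j}/N_j$, Eq. (5) therefore gives

$$\big|\log\mu(y)-\log\theta(y)-2h(y+1)\big|\le\log U_k(y)+h|y+1|/2\qquad(y\in K).$$

We have $\theta\le1$ everywhere, $\theta\le1/N$ off the gate at $0$, $\theta\le e/N^2$ on $[1,w]$, and $\theta\ge1/e$ on $J$. Consequently

$$\mu\le C\theta U_ke^{-h|y|}\ \text{ on }K,\qquad 1/\mu\le CU_k\ \text{ on }J. \tag{6}$$

Lemma 6 and Cauchy–Schwarz now give

$$\int_K\mu\le C\rho w,\qquad \int_J1/\mu\le Cw,\qquad \int_J\mu\ge w/C. \tag{7}$$

Let $F$ be the indicator of the points of $K$ that lie in the gate at $0$ and in no gate of level below $k$. At these points $g=1$. Where $F=0$, either $U_k\ge2$ or $\theta\le1/N$. Thus

$$\int_K(1-F)\mu\le C\int(U_k-1+U_k/N)e^{-h|y|}dy\le C\rho^{-2}/h\le Cw/\rho.$$

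Let $\zeta$ equal $1$ on $[-p/4,1]$, vanish at the ends of $K$, and be linear on the two remaining intervals. By Eq. (6), the right interval has $\mu$-mass at most $Cw/N^2$. Since $hp>3N^2/\rho^3$ and $N\ge\rho^4$, the left one has mass at most

$$Cpe^{-hp/4}\le Cp(hp)^{-3}\le Cw/N^2.$$

Writing $\|\cdot\|$ for the norm of $L^2(K,\mu)$ and $\mathcal E(f)=\frac12\int_Kf'^2\mu$, we conclude that

$$\|F-\zeta\|^2\le Cw/\rho,\qquad \mathcal E(\zeta)\le C/(N^2w).$$

Let $P_t$ be the semigroup of $Y$ killed on leaving $K$. It is self-adjoint on $L^2(K,\mu)$, with Dirichlet form $\mathcal E$. The spectral theorem gives $\|P_t\zeta-\zeta\|^2\le t\mathcal E(\zeta)$ and $\mathcal E(P_tF)\le\|F\|^2/t$. The continuous function $f=P_tF-\zeta$ therefore satisfies

$$\|f\|^2\le2\|F-\zeta\|^2+2t\mathcal E(\zeta)\le Cw/\sqrt\rho,\qquad \mathcal E(f)\le C\rho^{3/2}/(N^2w).$$

For $y\in J$ we have $|f(-1)-f(y)|^2\le2\mathcal E(f)\int_J1/\mu$. Averaging over $y$ with weight $\mu$ and using Eq. (7),

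$$f(-1)^2\le\frac{2\|f\|^2}{\int_J\mu}+4\mathcal E(f)\int_J\frac1\mu\le\frac C{\sqrt\rho}.$$

Hence $P_tF(-1)\ge1-C\rho^{-1/4}$. ∎

By Lemma 7, a foot is reached before time $T/2$ with probability at least $1-C\rho^{-1/2}$. Lemma 8 and the strong Markov property then bound the error at time $T$ by $C\rho^{-1/4}$, from every start. The Markov property at time $t-T$ extends this bound to all $t\ge T$.

Reflection handles the signal $-h$, because $g$ is odd on the union of the gates. Choose $\rho$ so that $C\rho^{-1/4}\le\epsilon$. Since $T\le N^2w^2\le C\rho^8B(h)/h^2$, Theorem 1 follows. ∎

### Proof of Corollary 2

Apply the construction with error $\epsilon/2$, taking $B=\log^2(eR)$ on $[1/R,1]$ and $B=\infty$ below. Then $\mathcal J(B)\le1$. All the $N_k$ are equal and the walls are disjoint, so $|b|,|b'|\le\Lambda$ for some $1\le\Lambda\le C_\epsilon\log(eR)$. Set

$$\lambda=2\Delta\Lambda,\qquad \phi(y)=y+h_1\,b\big(\Delta y/(\lambda h_1)\big).$$

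Then $\lambda<1$ and $\phi'\ge1/2$, and Eq. (1) is equivalent to Eq. (2). We apply the readout to the rescaled variable $z$.

Let $T\le C_\epsilon R^2\log^2(eR)$ be the tracking time for $h/h_1$, and put $n=\lceil T/\Delta\rceil$. Interpolate Eq. (2) in continuous time by freezing the drift on each step. By Girsanov's theorem, the relative entropy of this process with respect to Eq. (3), up to time $n\Delta$, is at most

$$\tfrac12\Lambda^2\,n\Delta\,\big(\Delta+(\Lambda+1)^2\Delta^2\big).$$

This is at most $\epsilon^2/2$ under the stated condition on $h_1/\sigma=\sqrt\Delta$. By Pinsker's inequality, the error at step $n$ is at most $\epsilon$ from any start. The Markov property covers all later steps. ∎

### Proof of Theorem 3

From now on, constants may depend on $\epsilon$. Fix $\delta\in(0,1)$ with $\kappa=e^{-5\delta}-2\epsilon e^{5\delta}>0$.

Suppose that $\pm h$ are tracked in time $T$. Let $\tau$ be the exit time from a bounded interval $I$. By the Markov property at each time $t<\tau$, the mean time spent with the wrong readout before $\tau$ is at most $T+\epsilon\,\mathbb E\tau$. Apply this under each signal, starting from the corresponding bisecting point. Every $y$ gives the wrong readout for one of the two signals, so

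$$\int_I\min(G_h,G_{-h})\le2T+\epsilon\int_I(G_h+G_{-h}). \tag{8}$$

For bounded intervals define

$$a(I)=\Big(\int_Im\int_Is\Big)^{1/2},\qquad q(\ell)=\sup_{|I|\ge\ell}\frac{|I|}{a(I)}.$$

By Cauchy–Schwarz, $a$ is superadditive over disjoint subintervals and $a(I)\ge|I|$. Thus $q$ is non-increasing, with values in $(0,1]$. We show that every scale of signal uses up part of the total decrease of $q$.

**Lemma 9.** *There is $\eta\in(0,1]$, depending only on $\epsilon$, such that if $\pm h$ are tracked in time $T$, then $q(\eta/h)^2\ge\kappa\eta^2/(4h^2T)$.*

*Proof.* Put $\ell=\eta/h$, $J_i=[i\ell,(i+1)\ell]$ and $S_i=\int_{J_i}s$. Whenever $e^{-5\delta}\le G_{\pm h}/G_0\le e^{5\delta}$ on $I$, Eq. (8) gives

$$\kappa\int_IG_0\le2T. \tag{9}$$

Suppose first that $S_{i-1},S_{i+1}\ge S_i/2$ for some $i$. Take $I=J_{i-1}\cup J_i\cup J_{i+1}$. The ratios lie in $[e^{-6\eta},e^{6\eta}]$, so Eq. (9) holds for small $\eta$. On $J_i$ we have $G_0\ge mS_i/2$. Hence $a(J_i)^2\le4T/\kappa$, which is the claim.

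Otherwise every $J_i$ has a neighbour with less than half its $s$-mass. After a reflection and translation we may assume $S_1<S_0/2$. Induction then gives $S_{i+1}<S_i/2$ for all $i\ge0$. Take $I=(0,n\ell)$.

Let $y\in J_i$. Under the probability density proportional to $s$ on $(y,n\ell)$, the block $J_{i+r}$ has mass at most $2^{1-r}$. Therefore, uniformly in $n$,

$$|G_{\pm h}^+(y)/G_0^+(y)-1|\le\sum_{r\ge0}2^{1-r}\big(e^{2\eta(r+1)}-1\big)=O(\eta).$$

On $J_0$ we also have $G^-_{\pm h}/G_0^-=1+O(\eta)$. On $J_i$ with $i\ge1$,

$$G_0^-\ge mS_{i-1}\ge G_0^+,\qquad G_{\pm h}^-\ge e^{-4\eta}mS_{i-1}\ge e^{-4\eta}G_0^+.$$

So $G_{\pm h}/G_0=1+O(\eta)$ throughout $I$, and Eq. (9) holds for small $\eta$. Letting $n\to\infty$ gives $\iint_{\ell<y<z}m(y)s(z)\,dy\,dz\le2T/\kappa$. This implies explosion, a contradiction. ∎

Call $I$ *$\gamma$-flat* if every subinterval $J$, of relative length $x=|J|/|I|$, satisfies $a(J)/a(I)\ge x-\gamma x^{3/4}$.

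**Lemma 10.** *There are $n_0$ and $\eta_0>0$, depending only on $\delta$, with the following property. If $I$ is $\gamma$-flat, $n\ge n_0$ is an integer, $\gamma^2n\le\eta_0$ and $h=\delta n/|I|$, then*

$$\int_IG_{\pm h}\le e^{5\delta}\frac{a(I)^2}{2\delta n},\qquad \int_I\min(G_h,G_{-h})\ge e^{-5\delta}\frac{a(I)^2}{2\delta n}.$$

*Proof.* Rescale $I$ to $[0,1]$, and normalise $m$ and $s$ separately to have integral $1$. Then $a(I)=1$ and $h=\delta n$. It suffices to prove that the inequalities hold eventually along any sequence of instances with $n\to\infty$ and $\gamma^2n\to0$.

Divide $I$ into equal cells $J_1,\dots,J_n$, and put $M_i=n\int_{J_i}m$ and $S_i=n\int_{J_i}s$. Both sequences have average $1$. Flatness gives

$$\tfrac12(M_i+S_i)\ge\sqrt{M_iS_i}\ge1-\gamma n^{1/4},$$

where $\gamma n^{1/4}\to0$. The gaps in these two inequalities thus have averages tending to zero. By Markov's inequality, $M_i,S_i=1+o(1)$ uniformly outside a set of $o(n)$ bad cells.

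For fixed $r_0$, all but $o(n)$ cells are more than $r_0$ cells away from the bad cells and from the ends of $I$. For $y$ in such a cell, each of the four functions $G^{\pm}_{h},G^{\pm}_{-h}$ is at least

$$(1-o(1))\,\frac{m(y)}{n}\sum_{r=1}^{r_0}e^{-2\delta(r+1)}.$$

Integrating and then letting $r_0\to\infty$ gives

$$\liminf\ n\int\min(G_h,G_{-h})\ge\frac{e^{-4\delta}}{1-e^{-2\delta}}\ge\frac{e^{-4\delta}}{2\delta}.$$

For the upper bound we must control the bad cells. Define the excess $X(K)=(a(K)-|K|)_+$. Let $K_1,K_2,\dots$ be subintervals with disjoint interiors, ordered by decreasing excess, and suppose $X(K_r)>0$. The complement of the first $r$ consists of at most $r+1$ intervals $H$. Superadditivity, flatness and concavity give

$$rX(K_r)\le\sum_H(|H|-a(H))\le\gamma\sum_H|H|^{3/4}\le\gamma(r+1)^{1/4}.$$

Hence

$$\sum_rX(K_r)^2\le4\gamma^2. \tag{10}$$

Now fix $r\ge0$. The intervals $J_i\cup\dots\cup J_{i+r}$ fall into $r+1$ families with disjoint interiors, and

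$$M_iS_{i+r}\le n^2a(J_i\cup\dots\cup J_{i+r})^2\le2(r+1)^2+2n^2X(J_i\cup\dots\cup J_{i+r})^2.$$

By Eq. (10), every set $\mathcal I$ of indices $i\le n-r$ satisfies

$$\frac1n\sum_{i\in\mathcal I}M_iS_{i+r}\le2(r+1)^2\frac{|\mathcal I|}n+8(r+1)\gamma^2n.$$

Pairs containing a bad cell therefore contribute $o(1)$. So $n^{-1}\sum_iM_iS_{i+r}\to1$ for each $r$. Once $\gamma^2n\le1$, this average is also at most $10(r+1)^2$ for all $r$. By dominated convergence,

$$n\int G_h^+\le\sum_{r\ge0}e^{-2\delta(r-1)}\,\frac1n\sum_iM_iS_{i+r}\ \longrightarrow\ \frac{e^{2\delta}}{1-e^{-2\delta}}\le\frac{e^{4\delta}}{2\delta}.$$

By reflection, the same bound holds for $G_{-h}^-$. ∎

We now finish the proof. Let $\nu$ be the Stieltjes measure of $-q$, which has total mass at most $1$. Put

$$\omega(\ell)=\int_{(0,\ell]}(r/\ell)^{1/4}\,\nu(dr).$$

Then

$$q(x\ell)\le q(\ell)+x^{-1/4}\omega(\ell)\quad(0<x\le1),\qquad \int_0^\infty\omega(\ell)\frac{d\ell}\ell\le4. \tag{11}$$

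Fix $h_0$ with $B_0=B(h_0)<\infty$. Put $\ell=\eta/h_0$, $q=q(\ell)$ and $\omega=\omega(\ell)$. Let $n$ be the least integer exceeding

$$\max\{n_0,\ 2/\delta,\ 4B_0q^2/(\kappa\delta)\}.$$

Lemma 9 bounds $B_0q^2$ from below, so $n\le C_\epsilon B_0q^2$. If $\delta n>\ell$, then $q\le1$ gives $B_0^{-1/2}\le C_\epsilon\sqrt{h_0}$.

Suppose instead that $\delta n\le\ell$. For any $\gamma_0\in(0,1)$ there is an interval $I$ with

$$\ell\le|I|\le2\ell,\qquad |I|/a(I)\ge(1-\gamma_0)q.$$

To find it, cut a near-maximiser in the definition of $q$ into pieces with lengths in $[\ell,2\ell]$ and use superadditivity. By Eq. (11), a subinterval $J$ of relative length $x$ satisfies

$$\frac{a(J)}{a(I)}\ge\frac{x(1-\gamma_0)q}{q+x^{-1/4}\omega}\ge x-(\gamma_0+\omega/q)x^{3/4}.$$

Thus $I$ is $\gamma$-flat with $\gamma=\gamma_0+\omega/q$.

The signal $h=\delta n/|I|$ lies in $[h_0,1]$, so $\pm h$ are tracked in time $B_0/h^2$. If $\gamma^2n\le\eta_0$, then Lemma 10 and Eq. (8) give

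$$\frac{\kappa\,a(I)^2}{2\delta n}\le\frac{2B_0|I|^2}{\delta^2n^2}.$$

This implies $n\le4B_0q^2/(\kappa\delta)$, contrary to the choice of $n$. Hence $\gamma^2n>\eta_0$. Letting $\gamma_0\to0$, we obtain $\omega^2\ge\eta_0q^2/n\ge1/(C_\epsilon B_0)$.

In both cases,

$$B(h_0)^{-1/2}\le C_\epsilon\big(\omega(\eta/h_0)+\sqrt{h_0}\big).$$

Integrating against $dh_0/h_0$ and using Eq. (11) proves the theorem. ∎

### Proof of Proposition 5

The densities of $\pi_\pm$ are proportional to $m_{\pm1/R}$. Put $\ell_0=\frac R5\log\frac1{2\epsilon}$, which is at least $1$ for large $R$, and put $\theta=\frac12-\epsilon$.

If both $\pi_+(\ell_0,\infty)$ and $\pi_-(-\infty,-\ell_0)$ were less than $\theta$, we would have

$$(2\epsilon)^{-2}\le\frac{\pi_+[0,\ell_0]\ \pi_-[-\ell_0,0]}{\pi_+[-\ell_0,0]\ \pi_-[0,\ell_0]}\le e^{8\ell_0/R}=(2\epsilon)^{-8/5},$$

which is false. By symmetry, assume $\pi_+(\ell_0,\infty)\ge\theta$.

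There is a first $i\ge0$ for which $\ell=2^i\ell_0$ satisfies $\pi_+[\ell,2\ell]\ge\theta2^{-i-2}$. The earlier blocks have total mass at most $\theta/2$, so $\pi_+[\ell,\infty)\ge\theta/2$. Define

$$M(z)=\int_z^\infty e^{-2(1+1/R)y}\,\pi_+(dy),$$

which is proportional to $\int_z^\infty m_{-1}$. Then $M(0)\le1$ and $M(\ell)\ge\theta2^{-i-2}e^{-8\ell}$. Hence $\log(M(0)/M(\ell))\le C_\epsilon\ell$.

Under the signal $-1$, the Green function formula and Cauchy–Schwarz show that the mean time to reach $0$ from any point beyond $\ell$ is at least

$$2\int_0^\ell\frac{M(z)}{|M'(z)|}\,dz\ge\frac{2\ell^2}{\log(M(0)/M(\ell))}\ge\frac{\ell}{C_\epsilon}.$$

Such starting points have probability at least $\theta/2$, and $\ell\ge\ell_0$. ∎
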